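# Two Prices per Instant: A Short Proof of the Optimal Keep-Alive Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A keep-alive cache pays $c_p$ per unit time to hold an object and $c_{cs}$ for each miss. Narayana and Kash (2023) showed that the windows of the optimal policy begin and end at $0$, at $\infty$, or where the hazard rate of the next request crosses $c_p/c_{cs}$. We give a short, self-contained proof under their assumptions: the inter-arrival density is continuous, loading ahead of a request is free, and a policy has finitely many windows. The proof assigns two prices to each instant and observes that an optimal policy pays the lower one. It needs no integration by parts, sums over windows, or first-order conditions. When several policies are optimal, the statement can fail without a tie-breaking rule, and we prove it for every optimal policy with the fewest switches. The same argument gives a necessary and sufficient condition for optimality.

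## 1 Introduction

A serverless platform must decide whether to hold an idle application in memory. Holding it uses resources, while releasing it makes the next request wait for a cold start. Since the platform can assign more or less memory to this purpose, the decision can be made separately for each application, by choosing the time windows in which to hold it.

Narayana and Kash (2023) model this choice with a holding cost $c_p$ per unit time and a cold start cost $c_{cs}$. Their main result, Theorem 2 of their paper, locates the endpoints of the optimal windows. Each is $0$, $\infty$, or a sign change of $c_p-c_{cs}\lambda(x)$, where $\lambda$ is the hazard rate of the next request. Their optimal policies for Poisson and Hawkes processes follow from it.

Their proof splits the expected cost according to the window or gap in which the request arrives. It tracks the cached time accumulated in earlier windows, integrates by parts in each window, and cancels the resulting sums. It then applies a first-order condition at the endpoints and examines the signs.

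We avoid this calculation by charging each instant separately. Holding the application at time $x$ costs $c_p$ times the probability that the request has not yet arrived. Not holding it costs $c_{cs}$ times the density of an arrival at $x$. Neither price depends on what the policy does at other times. The theorem then follows from one operation, reversing the policy on an interval.

We keep the original assumptions of a continuous density, free loading, and finitely many windows. The original statement refers to *the* optimal policy. We prove it whenever there is a unique optimal policy and, if there are several, for all those with the fewest switches. Appendix B shows that some tie-breaking rule is necessary. The whole argument consists of the first two proofs in Appendix A, and its only outside tool beyond calculus is Tonelli's theorem.

## 2 Related Work

The model, the theorem, and its corollaries are due to Narayana and Kash (2023). So are the integral formula for the expected cost, which we derive in an equivalent form, and the factorization (3) below. Theirs is the only earlier proof we know of the theorem for general hazard rates and multiple windows. Their later work (Narayana and Kash, 2026) builds on the model to study pricing. Policies with pre-warming and keep-alive windows were developed for serverless workloads by Shahrad et al. (2020).

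Special cases appear in earlier work on caches with storage costs. Le Scouarnec et al. (2013) find the threshold rule for Poisson requests. Carlsson and Eager (2018) differentiate the cost of a single timer and relate the optimum to the hazard rate. Under capacity constraints, Ferragut et al. (2016) connect optimal timers to monotone hazard rates. Goseling and Simeone (2018) let the cached fraction of a file vary over time and describe the optimum through the hazard rate.

Two lines of work optimize instant by instant, as we do. Panigrahy et al. (2021) show that storing the items with the highest hazard rates bounds the hit probability of non-anticipative policies in a cache of fixed size. Carrasco et al. (2026) prove optimality of this rule for stationary point processes, using the smoothing formula for stochastic intensities. In contrast, we need only the law of one waiting time. Closest in spirit, Sui et al. (2026) obtain a keep-alive threshold by comparing the expected costs of staying warm and of unloading in each minute. Their model is discrete, so it does not yield the statement about window endpoints in continuous time.

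The techniques we use are classical. Writing an expected duration as an integral of tail probabilities is a textbook use of Tonelli's theorem. Choosing a set by comparing two densities pointwise is the argument of Neyman and Pearson (1933). Our contribution is to use them to shorten the proof of this theorem while also covering its degenerate cases.

## 3 Model

Fix the history $\mathcal H_{m-1}=\{t_1,\dots,t_{m-1}\}$ of past requests. All probabilities are conditional on this history, which we omit from the notation. Let $X\in(0,\infty)$ be the time from $t_{m-1}$ to the next request. We assume that $X$ has a continuous density $f$ on $(0,\infty)$, and write
$$S(x)=\Pr(X>x),\qquad D=\{x>0:S(x)>0\}.$$
The hazard rate $\lambda=f/S$ is defined and continuous on the interval $D$. Outside $D$, both $S$ and $f$ vanish.

**Cache Policy.** A policy $\pi$ is the indicator function of a finite, possibly empty, union of keep-alive windows
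$$[L_0,L_1]\cup\dots\cup[L_{2k-2},L_{2k-1}],\qquad 0\le L_0<L_1<\dots<L_{2k-1}\le\infty .$$
The application is cached at time $x$ exactly when $\pi(x)=1$. We identify policies that differ at finitely many points, since this does not affect the expected cost. In particular, touching windows are merged and windows of length zero are discarded.

The points $L_i$ other than $0$ and $\infty$ are the *switches* of $\pi$. They cut $(0,\infty)$ into open intervals, which we call *phases*. The phases alternate between windows and gaps. To *flip* $\pi$ on an interval is to replace $\pi$ by $1-\pi$ there. The result is again a policy.

**Cost of a Cache Policy.** Let $c_p,c_{cs}>0$. The provider pays $c_p$ for each unit of time the application is cached before the request, and $c_{cs}$ if it is not cached when the request arrives:
$$\operatorname{cost}(X,\pi)=c_p\int_0^X\pi(x)\,dx+c_{cs}\bigl(1-\pi(X)\bigr).\tag{1}$$
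This is the cost that Narayana and Kash write out separately for each window and gap. A policy is *optimal* if no policy has a smaller expected cost.

## 4 Characterization of Optimal Policies

We first express the expected cost through the two prices. Theorem 2 then characterizes the optimal policies, and we apply it to monotone hazard rates. The proofs are in Appendix A.

**Lemma 1.** *For every measurable $\pi:(0,\infty)\to\{0,1\}$,*
$$\mathbb E[\operatorname{cost}(X,\pi)]=\int_0^\infty\Bigl[\pi(x)\,c_pS(x)+\bigl(1-\pi(x)\bigr)\,c_{cs}f(x)\Bigr]dx.\tag{2}$$

Thus at each $x$ a policy pays one of two *prices*: $c_pS(x)$ if it caches and $c_{cs}f(x)$ if it does not. Both are continuous in $x$, and both are zero outside $D$. On $D$ their difference is
$$c_pS(x)-c_{cs}f(x)=S(x)\,h(x),\qquad\text{where } h(x)=c_p-c_{cs}\lambda(x).\tag{3}$$
So the sign of $h$ determines which price is lower.

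We say that $h$ *changes sign* at $L$ if there are points $a<L<b$ in $D$ such that $h(a)h(b)<0$, with $h\le0$ on one of $[a,L]$ and $[L,b]$ and $h\ge0$ on the other. This forces $h(L)=0$. At an isolated zero it has the usual meaning, that $h$ is strictly negative just to one side of $L$ and strictly positive just to the other. It also allows $h$ to stay at zero for a while as it crosses.

**Theorem 2.** *Suppose that $f$ is continuous and $c_p,c_{cs}>0$.*

*(a) A policy is optimal if and only if $h\le0$ inside its windows and $h\ge0$ inside its gaps, wherever $h$ is defined. In particular, $h(L)=0$ at every switch $L\in D$ of an optimal policy.*

*(b) Let $\pi$ be the optimal policy or, if there are several, any one with the fewest switches. Then every endpoint $L_i$ of $\pi$ is $0$, $\infty$, or a solution of $c_p-c_{cs}\lambda(x)=0$ at which the sign changes.*

Part (b) is the theorem of Narayana and Kash. Part (a) also lets us verify that a proposed policy is optimal, which immediately gives their two corollaries. Write $r=c_p/c_{cs}$ and take $\inf\emptyset=\infty$.

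**Corollary 2.1.** *Suppose that $\lambda$ is weakly decreasing on $D$, and let $\tau=\inf\{x\in D:\lambda(x)\le r\}$. Then it is optimal to cache exactly until time $\tau$. If $0<\tau<\infty$, then $\lambda(\tau)=r$.*

**Corollary 2.2.** *Suppose that $\lambda$ is weakly increasing on $D$, and let $\tau=\inf\{x\in D:\lambda(x)\ge r\}$. Then it is optimal to wait until time $\tau$ and cache from then on. If $0<\tau<\infty$, then $\lambda(\tau)=r$.*

### 4.1 Poisson Process

For a Poisson process of rate $\lambda>0$, the hazard rate is constant. By Theorem 2(a), always caching is optimal if $\lambda\ge r$, and never caching is optimal if $\lambda\le r$. By Lemma 1, the optimal expected cost is
$$\int_0^\infty e^{-\lambda x}\min\{c_p,\,c_{cs}\lambda\}\,dx=\min\{c_p/\lambda,\;c_{cs}\}.$$

### 4.2 Hawkes Process

Consider a Hawkes process with background rate $\lambda_0>0$ and excitation function $\alpha e^{-\beta t}$, where $\alpha,\beta>0$. After a nonempty history, the hazard rate is
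$$\lambda(x)=\lambda_0+\alpha We^{-\beta x},\qquad W=\sum_{j=1}^{m-1}e^{\beta(t_j-t_{m-1})}.$$
This is decreasing, so Corollary 2.1 applies. Solving $\lambda(x)\le r$ recovers the window length found by Narayana and Kash:
$$\tau=\begin{cases}\infty, & r\le\lambda_0,\\[4pt] \max\Bigl\{0,\ \dfrac1\beta\log\dfrac{\alpha W}{r-\lambda_0}\Bigr\}, & r>\lambda_0.\end{cases}$$

## 5 Conclusion

With free loading, the expected cost of a keep-alive policy separates into a choice between two prices at each instant. For continuous inter-arrival densities, this gives a short proof of the characterization of optimal windows, including ties and bounded support. A charge for each pre-warming load would couple the choices at different times, and the argument would no longer apply as it stands.

## Appendix

## A Omitted Proofs

**Proof of Lemma 1.** By Tonelli's theorem,
$$\mathbb E\int_0^X\pi(x)\,dx=\mathbb E\int_0^\infty\pi(x)\mathbf 1\{X>x\}\,dx=\int_0^\infty\pi(x)S(x)\,dx.$$
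Also $\mathbb E[1-\pi(X)]=\int_0^\infty(1-\pi(x))f(x)\,dx$. Substitute both into (1). ∎

**Proof of Theorem 2.** (a) By (3), the sign condition says that inside every phase the policy pays the lower of the two prices. Such a policy minimizes the integrand of (2), so it is optimal.

Conversely, an optimal policy has finite expected cost, since never caching costs $c_{cs}$. Suppose it pays the strictly higher price at some point of a phase. By continuity it does so on an interval, and flipping it there strictly lowers (2), a contradiction. Finally, a switch $L\in D$ has $h\le0$ on one side and $h\ge0$ on the other, so $h(L)=0$ by continuity.

(b) Let $L$ be a switch. If the two prices were equal throughout a phase next to $L$, flipping that phase would preserve the cost and reduce the number of switches. Hence the two phases next to $L$ contain points $a<L<b$ at which the prices differ. By (3), $a,b\in D$ and $h(a),h(b)\ne0$. Since $D$ is an interval, $L\in D$ as well. One of the two phases is a window and the other is a gap, so by (a), $h$ changes sign at $L$. ∎

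**Proof of Corollaries 2.1 and 2.2.** In the decreasing case, $h<0$ at points of $D$ before $\tau$ and $h\ge0$ at points of $D$ after $\tau$. In the increasing case, $h>0$ before $\tau$ and $h\le0$ after it. If $0<\tau<\infty$, then $\tau$ is a switch lying in $D$. In both cases Theorem 2(a) gives the claims. ∎

## B Degenerate Cases

This appendix explains the conventions in Theorem 2 and is not needed for its proof. Each example specifies a continuous hazard rate bounded below by a positive constant. Such a rate defines the continuous density $f(x)=\lambda(x)\exp\bigl(-\int_0^x\lambda\bigr)$.

**Ties must be broken.** If $\lambda\equiv r$, the two prices always agree. Every policy is then optimal, whatever its endpoints, although $h$ never changes sign. So part (b) cannot hold for all optimal policies.

On the other hand, suppose that $S>0$ everywhere and that $h$ does not vanish identically on any interval. Then there is at most one optimal policy, because part (a) forces $h=0$ on any open interval where two optimal policies disagree. In this case the tie-breaking rule imposes no restriction.

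**A sign change may be flat.** Let $\lambda$ exceed $r$ on $(0,1)$, equal $r$ on $[1,2]$, and lie below $r$ on $(2,\infty)$. By part (a), every optimal policy has a switch in $[1,2]$. Yet no point has strictly opposite signs of $h$ immediately on its two sides. The definition of a sign change must therefore allow a stretch of zeros.

**An optimal policy need not exist.** Like the original statement, part (b) describes an optimal policy when there is one. If $\lambda(x)=r\bigl(1+\tfrac12\sin x\bigr)$, no policy with finitely many windows satisfies part (a). If arbitrary measurable caching rules are allowed, Lemma 1 shows that caching exactly on $\{x\in D:\lambda(x)>r\}$ is always optimal, with expected cost
$$\int_0^\infty\min\{c_pS(x),\,c_{cs}f(x)\}\,dx.$$
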